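# A Square-root Law for the Worst-case Max Attention Logit in Large-batch Training of a Softmax Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Large batches raise the max attention logit, and optimizers such as MERIT are designed to hold it down. We ask how well any optimizer can do so. One softmax head with bounded inputs and an even number of keys is trained by cross-entropy on $N$ fresh contexts, in batches of size $B$. It must nearly match the loss of the best head with weight norm at most $D$ and logit range at most one. Its max logit is measured on $M\ge B$ test contexts, in the worst case over data distributions.

The following results hold up to logarithmic factors, given at least order $D$ steps and $D^2$ contexts. With raw data, the optimal max logit is $\min\{D,Z_0\}$, where $Z_0=1+D\sqrt{M/N}$. Every optimizer that sees only batch-averaged gradients incurs
$$\min\{D,\ \sqrt B\,Z_0,\ 1+DM/\sqrt N\}.$$
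This bound is attained when $B\le D^2M^2/N$, and at every $B\le M$ for two keys. Reading the logit values, as QK-Clip does, gives no improvement when $N\le D^2M$. The gradient of the max logit removes the dependence on $B$.

For long contexts and unbounded keys of finite variance, we also construct two distributions with identical loss landscapes. Each admits a near-optimal head with bounded logits, yet every accurate full-batch optimizer incurs a max logit of order at least $M^{1/p}$ on one of them. The exponent $1/p$ approaches the optimal value $1/2$ as the context grows.

## 1. Introduction

Luo et al. (2025) observed that the max attention logit of GPT-2 is much higher in large-batch training than in small-batch training on the same number of tokens. Their optimizer, MERIT, lowers it by rescaling updates with max-norm trust ratios. This raises the question of whether the growth is a defect of existing update rules or a cost of the large batch itself.

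A convergence theorem cannot decide this, because a small average loss is compatible with huge logits on rare tokens. A weight-norm bound cannot decide it either, because a good head may need large weights while all of its logits on the data are small. We therefore study the smallest max logit that any accurate optimizer can guarantee, for one head trained by cross-entropy on worst-case data.

In this setting the batch itself is responsible. A sum of $B$ gradients fluctuates on the scale $\sqrt B$, and these fluctuations can conceal a rare context whose logit is almost that large. With bounded inputs and a fixed data budget, the optimal max logit is $\sqrt B$ times its statistical limit, up to logarithms, until an explicit saturation point (Theorem 1). The lower bound allows arbitrary query points, unlimited memory and exact arithmetic.

We then determine what extra information helps. When data are scarce, observing every logit in the batch does not (Theorem 2). Observing the gradient of the largest one restores the statistical limit for every batch size up to the size of the test set (Theorem 3).

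Finally, removing the noise does not remove the difficulty. With many keys and unbounded inputs, two attention patterns can cancel exactly in the population loss and hide a heavy tail of logits from every full-batch method (Theorem 4).

## 2. Related Work

### 2.1 Large-batch Training

LAMB (You et al., 2020) and MERIT rescale updates by weight norms. For smooth convex losses, accelerated methods keep their statistical rate at large batch sizes (Cotter et al., 2011; Lan, 2012).

The closest lower bounds concern information lost through averaging. Amir et al. (2021) separate full-batch methods from SGD on nonsmooth convex problems. Abbe et al. (2021) show that large batches reduce gradient methods to statistical queries when precision is limited. Both works measure the average loss. In our setting that loss is easy to optimize, the arithmetic is exact, and the cost appears in the logits.

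### 2.2 Max Attention Logit

Logit growth is a known source of instability (Dehghani et al., 2023; Zhai et al., 2023). Remedies include QK-Norm, spectral reparameterization, norm-dependent learning rates (Anson and Aitchison, 2025), and QK-Clip, which rescales the weights using the observed max logit (Kimi Team, 2025). Ruan et al. (2026) prove that structured rounding errors cause excess logit growth for Muon in a retrieval model. We know of no earlier lower bound on the max logit that covers all optimizers.

Our algorithms combine Lan's accelerated method with random feasibility steps (Nedić, 2011; see also Fercoq et al., 2019). The upper bound in Theorem 3 is a direct use of those ideas, and a penalty on the max output logit appears in Yang et al. (2023). The new algorithmic ingredient is the construction of feasibility steps from averaged loss gradients alone. The lower bounds use Assouad's method, the $\chi^2$ method for Gaussian mixtures, and Doeblin splitting. Our use of splitting resembles the privacy blanket of Balle et al. (2019).

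## 3. Preliminaries

### 3.1 Max Attention Logit of a Softmax Head

A context $c=(x,k_1,\dots,k_n,j^\star)$ consists of a query input, $n$ key inputs and a target position. With $W=W_QW_K^\top/\sqrt{d_k}$, the logits and losses are
$$z_j=x^\top Wk_j,\qquad \ell(W;c)=\log\sum_j e^{z_j}-z_{j^\star},\qquad f(W)=\mathbb E_{c\sim P}\,\ell(W;c).$$
Softmax ignores a common shift, so we measure the largest logit from the smallest:
$$r(W;c)=\max_jz_j-\min_jz_j,\qquad \operatorname{MAL}_M(W)=\mathbb E\max_{i\le M}r(W;c_i).$$
Here $c_1,\dots,c_M$ are fresh contexts. In our hard instances the keys are symmetric, so $\max_jz_j=r/2$.

Call $W$ **tame** if its Frobenius norm is at most $D$ and $r(W;c)\le1$ almost surely. The tame matrices form a compact convex set containing $0$. Let $W^\circ$ minimize $f$ on this set, and put $f^\circ=f(W^\circ)$.

### 3.2 What an Optimizer Observes

An optimizer is any randomized procedure that queries $T$ matrices adaptively and outputs $\widehat W$. Each query uses a fresh batch of $B$ independent contexts, and $N=BT$. We consider three kinds of feedback.

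- **Gradient:** the batch average $g(W)$ of $\nabla\ell(W;c)$.
- **Value:** the gradient, together with all logits and target positions in the batch.
- **Direction:** the gradient, together with the matrix $S=x(k_a-k_b)^\top$ that maximizes $\langle S,W\rangle$ over all contexts and key pairs in the batch. This is a subgradient of the batch's max logit.

The gradients in $W_Q$ and $W_K$ are functions of $g(W)$ and the weights. The first model therefore includes AdamW, LAMB, MERIT, Lion and Muon, with any schedule or weight constraint. The second includes QK-Clip.

## 4. Algorithm

We alternate accelerated gradient steps with *repair steps*, which move a point $Y$ toward the tame set. Matrix norms are Frobenius norms, and $\varepsilon=10^{-3}$ throughout.

### 4.1 Repair by the Max-logit Gradient

**(R1)** Obtain the direction $S$ at $Y$ and return $Y-(\langle S,Y\rangle-1)_+S$.

### 4.2 Repair from Averaged Gradients

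The next step detects a context whose logit exceeds the fluctuations of the batch.

**(R2)** Draw a fair sign $\tau$. Query twice at $\tau(\log n)Y$, obtaining $g$ and $g'$. Set
$$S=\tau[(B+1)g-(B-1)g'],\qquad \beta=2+\sqrt{8B\log T}.$$
If $\|S\|^2\le64B$, return $Y-(\langle S,Y\rangle-\beta)_+S/(64B)$. Otherwise return $Y$.

For two keys, gradients at several temperatures can be combined so that small logits almost cancel. Let $H$ be the number of rounds, specified below.

**(R3)** Set $m=\lceil6\log_2(2N)\rceil$, $\gamma=D\sqrt{B/(16m^3H)}$ and $s=4m(1+\gamma m^2)$. Return $Y-\gamma S$, where
$$S=\sum_{k=1}^m k\,b_k\,[g(2kY/s)-g(-2kY/s)],\qquad b_k=\prod_{1\le j\le m,\ j\ne k}\frac{j^2}{j^2-k^2}.$$

### 4.3 Accelerated Training with Repair

**Algorithm 1.** Take $H=\lfloor T/3\rfloor$ for (R1) or (R2), and $H=\lfloor T/(2m+1)\rfloor$ for (R3). Start from $X_1=W_0=0$ and $A_0=0$. For $t=1,\dots,H$:

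1. Set $\alpha_t=4D^2t/(\varepsilon H(H+1))$ and $A_t=A_{t-1}+\alpha_t$.
2. Set $U_t=(A_{t-1}W_{t-1}+\alpha_tX_t)/A_t$.
3. Let $Y_t$ be the projection of $X_t-\alpha_tg(U_t)$ onto $\{\|W\|\le D\}$.
4. Set $W_t=(A_{t-1}W_{t-1}+\alpha_tY_t)/A_t$ and $X_{t+1}=\operatorname{Repair}(Y_t)$.

Output $W_H$.

### 4.4 Minimax Analysis

**Notation.** In bounds, $c$ and $C$ denote positive absolute constants. Put
$$\Lambda=\log(2N),\qquad Z_0=1+D\sqrt{M/N},\qquad \mathcal Z=\min\Big\{D,\ \sqrt B\,Z_0,\ 1+\frac{DM}{\sqrt N}\Big\}.$$

**Assumption 1.** Almost surely, $\|x\|\le1$ and $\|k_i-k_j\|\le1$ for all $i,j$. The embedding dimension is arbitrary.

**Assumption 2.** The number of keys $n$ is even, $D\ge2$ and $B\le M$. Also $T\ge C_1D\Lambda$ and $N\ge C_1D^2\Lambda$, for a sufficiently large absolute constant $C_1$.

An optimizer is *accurate* if $\mathbb Ef(\widehat W)\le f^\circ+\varepsilon$ for every $P$ satisfying Assumption 1. For the three kinds of feedback, define $Z_{\rm grad}$, $Z_{\rm val}$ and $Z_{\rm dir}$ as
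$$\inf_{\text{accurate optimizers}}\ \sup_P\ \mathbb E\operatorname{MAL}_M(\widehat W).$$

**Theorem 1 (averaged gradients).** Under Assumptions 1 and 2,
$$c\Lambda^{-3}\mathcal Z\ \le\ Z_{\rm grad}\ \le\ C\sqrt{\Lambda\log n}\,\min\{D,\sqrt B\,Z_0\}.$$
The two sides agree up to logarithmic factors when $B\le D^2M^2/N$. For $n=2$, we also have $Z_{\rm grad}\le C\Lambda^2\mathcal Z$, without this extra condition on $B$.

**Theorem 2 (logit values).** Under Assumptions 1 and 2,
$$Z_{\rm val}\ge c\Lambda^{-1}\min\Big\{D,\ 1+D\sqrt{M\min\{B,D^2\}/N}\Big\}.$$
In particular, if $N\le D^2M$, then $Z_{\rm val}\ge c\Lambda^{-1}\min\{D,\sqrt B\,Z_0\}$.

**Theorem 3 (max-logit gradient).** Under Assumptions 1 and 2,
$$c\Lambda^{-1}\min\{D,Z_0\}\ \le\ Z_{\rm dir}\ \le\ C\sqrt{\log n}\,\min\{D,Z_0\}.$$
The lower bound holds for every accurate learner given $N$ raw contexts.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

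## 5. Further Analysis

**Dependence on the batch size.** Take $N=D^2M$, so that $Z_0=2$. Under the assumptions above, and up to logarithms, the theorems give:

| Feedback | Optimal max logit |
|---|---|
| Averaged gradients | $\min\{D,\sqrt B\}$ |
| Gradients and all logit values | $\min\{D,\sqrt B\}$ |
| Gradients and the max-logit gradient | $1$ |

**Weight norms.** If $B\ge D^2$ and $N\le M^2$, then $\mathcal Z=D$. In this regime no gradient-only optimizer improves on the elementary bound $r(W;c)\le\|W\|\le D$ by more than logarithmic factors. Controlling a weight norm, which is the strategy behind MERIT, is then essentially the only worst-case guarantee available.

**Exact full-batch gradients.** Theorem 1 relies on sampling noise. For long contexts there is a second obstruction that needs none. The next theorem replaces Assumption 1 by $\|x\|\le1$ and $\mathbb E\max_j\|k_j\|^2<\infty$.

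**Theorem 4 (identical landscapes).** Let $2<p\le3$, and let $n$ be even with $n>8\log^2(3n)/(p-2)$. There are distributions $P_1,P_2$ in embedding dimension two, and a constant $c_{p,n}>0$, with the following properties.

1. They have the same population loss $f(W)$ at every $W$.
2. For each of them, some $W$ with $\|W\|=1$ has $r\le1$ almost surely and $f(W)\le\inf f+\varepsilon$.
3. If $f(W)\le\inf f+1/100$, then under at least one of them, $\operatorname{MAL}_M(W)\ge c_{p,n}M^{1/p}$ for all $M$.

Conversely, for every $n$ and every distribution with the stated moment bound, knowledge of $f$ suffices to choose $W$ with $\operatorname{MAL}_M(W)\le\sqrt{nM/2}$ and
$$f(W)\le\inf\{f(V):r(V;c)\le1\text{ a.s.}\}+\varepsilon.$$

An optimizer that sees only $f$ and its derivatives has the same output law under $P_1$ and $P_2$, however many steps it takes. Suppose its expected loss is within $\varepsilon$ of a head from part 2. By Markov's inequality, part 3 then applies with probability at least $4/5$. Its expected max logit is therefore at least $\frac25c_{p,n}M^{1/p}$ under one of the two distributions. Appendix D proves the theorem.

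## 6. Conclusion

For a softmax head on worst-case data, averaging gradients over a batch multiplies the attainable max logit by $\sqrt B$, up to logarithms and until saturation. No rescaling of the averaged gradient avoids this cost. The gradient of the max logit does avoid it, which makes that feedback a natural candidate to test in language models.

## Appendix A. Limitations

**Model.** We study one head with a fixed input distribution and cross-entropy on its attention weights. The upper bounds optimize $W$ without a rank constraint. The lower bounds allow any factorization and use rank-one reference heads. They do not cover changes to the model, such as QK-Norm. The batch-dependent lower bounds also exclude per-example gradients and repeated queries on one batch.

**Worst-case data.** The hard distributions for Theorems 1–3 have dimension about $D^2$. They have tame heads within $O(1/\Lambda)$ of the Bayes loss, but these heads are not exact minimizers. Constants and logarithms are not optimized, and we make no numerical prediction for GPT-2.

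**Remaining gaps.** We do not determine $Z_{\rm grad}$ in general when $n>2$ and $B>D^2M^2/N$, or $Z_{\rm val}$ when $N>D^2M$.

## Appendix B. Proofs of the Upper Bounds

Writing $p_j$ for the attention weights, we have $\nabla\ell=x(\sum_jp_jk_j-k_{j^\star})^\top$. Hence $\|\nabla\ell\|\le1$, and
$$|\langle\nabla\ell,V\rangle|\le r(V;c)\le\|V\|\quad\text{for every }V.$$
The second derivative of $\ell$ along $V$ is a variance of the logits of $V$, so $f$ is convex and $1$-smooth. Also $f\ge0$ and $f^\circ\le f(0)=\log n$.

The output $W_H$ is an average of the $Y_t$, so $\operatorname{MAL}_M(W_H)\le D$ always holds. Assumption 2 gives $H\ge4D/\sqrt\varepsilon$ and $BH\ge8D^2/\varepsilon^2$.

**Lemma 1.** Suppose $\Phi\ge0$ is convex and, for every $Y$,
$$\mathbb E\|\operatorname{Repair}(Y)-W^\circ\|^2\le\|Y-W^\circ\|^2-\Phi(Y)+D^2/H.\tag{1}$$
Then $\mathbb Ef(W_H)\le f^\circ+\varepsilon$ and $\mathbb E\Phi(W_H)\le CD^2\log n/H$.

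**Proof.** We have $W_t-U_t=(\alpha_t/A_t)(Y_t-X_t)$ and $\alpha_t^2/A_t\le1/2$. Smoothness and convexity give
$$A_t(f(W_t)-f^\circ)\le A_{t-1}(f(W_{t-1})-f^\circ)+\alpha_t\langle\nabla f(U_t),Y_t-W^\circ\rangle+\tfrac14\|Y_t-X_t\|^2.$$
The projection satisfies
$$2\alpha_t\langle g(U_t),Y_t-W^\circ\rangle\le\|X_t-W^\circ\|^2-\|Y_t-W^\circ\|^2-\|Y_t-X_t\|^2.$$
The error $\delta_t=g(U_t)-\nabla f(U_t)$ has conditional mean zero and $\mathbb E\|\delta_t\|^2\le1/B$. Thus $\mathbb E\langle\delta_t,X_t-W^\circ\rangle=0$, while
$$-\alpha_t\langle\delta_t,Y_t-X_t\rangle\le\alpha_t^2\|\delta_t\|^2+\tfrac14\|Y_t-X_t\|^2.$$
Combine these inequalities with (1) and sum over $t$:
$$A_H(\mathbb Ef(W_H)-f^\circ)+\tfrac12\sum_t\mathbb E\Phi(Y_t)\le D^2+\frac1B\sum_t\alpha_t^2\le2D^2.$$
The last step uses $A_H=2D^2/\varepsilon$ and $\alpha_t\le2A_H/H$. This proves the loss bound. It also gives $\sum_t\mathbb E\Phi(Y_t)\le4D^2(1+\log n/\varepsilon)$. Now apply Jensen's inequality to $W_H=\sum_t(\alpha_t/A_H)Y_t$. ∎

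The function $\Psi_b(W)=\mathbb E(\max_{i\le B}r(W;c_i)-b)_+^2$ is convex. Splitting the test set into at most $2M/B$ batches gives
$$\operatorname{MAL}_M(W)\le b+\sqrt{(2M/B)\Psi_b(W)}.\tag{2}$$

### B.1 Step (R1)

Put $h=(\langle S,Y\rangle-1)_+$. Since $\|S\|\le1$ and $\langle S,W^\circ\rangle\le1$, the squared distance to $W^\circ$ falls by at least $2h^2-h^2$. So (1) holds with $\Phi=\Psi_1$. Lemma 1 and (2) give the upper bound in Theorem 3.

### B.2 Step (R2)

For the $2B$ contexts, let $v_i=\tau\nabla\ell(\tau(\log n)Y;c_i)$, and let $\bar v$ be their mean. Then
$$S=\sum_{i\le B}(v_i-v_{B+i})+2\bar v.$$
Put $h=(\langle S,Y\rangle-\beta)_+$ and $h^\circ=(\langle S,W^\circ\rangle-\beta)_+$. When $\|S\|^2\le64B$, the squared distance to $W^\circ$ changes by at most
$$\frac{-2h(h-h^\circ)+h^2}{64B}\le\frac{-h^2/2+2(h^\circ)^2}{64B}.\tag{3}$$

*The reference head.* Given $\tau$, the variables $\langle v_i-v_{B+i},W^\circ\rangle$ are independent, centered and bounded by $2$. Also $2\langle\bar v,W^\circ\rangle\le2$. Hoeffding's inequality gives $\Pr(h^\circ>u)\le T^{-1}e^{-u^2/(8B)}$, so $\mathbb E(h^\circ)^2\le8B/T$.

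*Detection.* Put $a_i=\langle v_i,Y\rangle$, with mean $\bar a$. Entropy is at most $\log n$, so the softmax mean of the logits at inverse temperature $\log n$ is within $1$ of their maximum. Therefore
$$a_i\ge\max_jz_j-z_{j^\star}-1\ \ (\tau=1),\qquad a_i\ge z_{j^\star}-\min_jz_j-1\ \ (\tau=-1),$$
where $z_j$ are the logits of $Y$ on $c_i$. In particular, $a_i\ge-1$.

Condition on the unordered collection of contexts, and let $r^*$ be their largest logit range under $Y$. Reveal the remaining randomness in three stages.

1. With probability at least $1/2$ over $\tau$, we have $a_{\max}\ge r^*/2-1$.
2. The context attaining $a_{\max}$ is paired with a uniformly chosen other context. By Markov's inequality applied to $a_i+1$, this partner has $a_i\le2\bar a+1$ with probability at least $1/2$.
3. Given the pairs, their orientations are independent fair signs. With probability at least $1/4$, the term $a_{\max}$ enters positively and the other pairs have a nonnegative total. Moreover, $\mathbb E\|S\|^2\le4B+4$ over the signs, so $\|S\|^2>64B$ has probability at most $1/8$.

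Thus, with probability at least $1/32$, the step is taken and $\langle S,Y\rangle\ge a_{\max}-1\ge r^*/2-2$. On this event $h\ge\frac12(r^*-b)_+$, where $b=2\beta+4$.

By (3), inequality (1) holds with $\Phi=\Psi_b/(2^{14}B)$. Lemma 1 and (2) give
$$\mathbb E\operatorname{MAL}_M(W_H)\le C\sqrt{B\Lambda}+CD\sqrt{BM\log n/N}.$$
This is the general upper bound in Theorem 1. If $B\le\min\{M,D^2M^2/N\}$, then $\sqrt BZ_0\le2DM/\sqrt N$, so it matches $\mathcal Z$ up to logarithms.

### B.3 Step (R3)

We have $|b_k|=2(m!)^2/((m-k)!(m+k)!)\le2$. Define $F(u)=\sum_kk\,b_k\tanh(ku)$ and $\omega_j=\pi(j+\frac12)$. The partial fraction expansions
$$\tanh u=\sum_{j\ge0}\frac{2u}{u^2+\omega_j^2},\qquad\sum_{k=1}^m\frac{b_k}{v+k^{-2}}=\frac{v^{m-1}}{\prod_k(v+k^{-2})}$$
give, on substituting $v=u^2/\omega_j^2$,
$$F(u)=\frac2u\sum_{j\ge0}\prod_{k=1}^m\frac{k^2u^2}{k^2u^2+\omega_j^2}.$$
We need three properties of $F$.

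- It has the sign of $u$, and $|F|\le2m^2$.
- If $|u|\le1/(2m)$, then $|F(u)|\le4^{1-m}$. Indeed, the first factor is at most $u^2/\omega_j^2$, the others are at most $1/4$, and $\sum_j\omega_j^{-2}=1/2$.
- If $|u|\ge\pi$, then $|F(u)|\ge1/(4\pi)$. At least $|u|/(2\pi)$ indices have $\omega_j\le|u|$, and for each the product is at least $\prod_{k\ge1}k^2/(k^2+1)=\pi/\sinh\pi>1/4$.

For $n=2$, let $\phi=x(k_1-k_2)^\top$ and $z=\langle Y,\phi\rangle$, so that $r(Y;c)=|z|$. Since $\nabla f(tY)-\nabla f(-tY)=\mathbb E[\tanh(tz/2)\phi]$,
$$\mathbb ES=\mathbb E[F(z/s)\phi],\qquad\|\mathbb ES\|^2\le2m^2\,\mathbb E|F(z/s)|,\qquad\mathbb E\|S-\mathbb ES\|^2\le8m^3/B.$$
The expected squared distance to $W^\circ$ therefore changes by at most
$$-2\gamma\,\mathbb E\big[|F(z/s)|(|z|-1-\gamma m^2)\big]+\frac{D^2}{2H}.$$

Contexts with $|z|<s/(2m)$ contribute at most $8\gamma(1+\gamma m^2)4^{-m}$. This is at most $1/(2N)\le D^2/(2H)$, because $\gamma\le N$. On all other contexts, $|z|-1-\gamma m^2\ge|z|/2$. So (1) holds with
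$$\Phi(Y)=\frac\gamma{4\pi}\,\mathbb E(r(Y;c)-\pi s)_+.$$
Bound the maximum of the $M$ excesses by their sum. Lemma 1 and $H\ge T/(6m)$ give
$$\mathbb E\operatorname{MAL}_M(W_H)\le\pi s+\frac{CMD^2}{\gamma H}\le Cm+Cm^2\frac{D(B+M)}{\sqrt N}.$$
Since $B\le M$, choosing the better of (R2) and (R3) proves the last claim of Theorem 1. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 The Hard Distributions

Let $L=C_0\Lambda$ for a sufficiently large absolute constant $C_0$, and let $d=\lfloor D^2\rfloor$. Work in $\mathbb R^{d+1}$ with basis $e_0,\dots,e_d$, and write $\sigma(t)=1/(1+e^{-t})$.

A vector $\psi$ with $\|\psi\|\le D/2$ and a sign $y$ define a context as follows. The query is $x=e_0$. The first $n/2$ keys equal $\psi/D$ and the others equal $-\psi/D$. The target is uniform in the half selected by $y$. With $w=(2/D)W^\top e_0$,
$$r=|\langle w,\psi\rangle|,\qquad\ell=\log(n/2)+\log(1+e^{-y\langle w,\psi\rangle}).$$
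The batch gradient is equivalent to $G=\sum_i\lambda_i\psi_i$, where $\lambda_i=-y_i\sigma(-y_i\langle w,\psi_i\rangle)\in[-1,1]$.

Let $\theta_0=0$, and let $\theta_1,\dots,\theta_d$ be independent and uniform on $\{\pm d^{-1/2}\}$. Put $w^*=e_0+\theta$. For parameters $0<R\le D/6$ and $\iota\in\{0,1\}$, define $P_\theta$ by this table.

| Type | Probability | $\psi$ | $\Pr(y=1)$ |
|---|---|---|---|
| signal | $1/2$ | $e_0$ | $\sigma(1)$ |
| background | $1/4$ | $\rho\xi$ | $1/2$ |
| rare | $\delta=1/(4M)$ | $R(e_0-\theta)+\iota\xi$ | $1/2$ |
| null | $1/4-\delta$ | $0$ | $1/2$ |

Given the type, the variables $y,\rho,\xi$ are independent. The radius $\rho$ is uniform on $[0,1]$. The vector $\xi$ is $\mathcal N(0,I/L)$, conditioned on the symmetric event
$$\|\xi\|\le D/4,\qquad|\langle w^*,\xi\rangle|\le1.$$
By Gaussian concentration, this event fails with probability at most $3e^{-L/128}$.

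Assumption 1 holds, and $(D/2)e_0w^{*\top}$ is tame. Removing the conditioning from all $N$ training contexts changes their law by at most $1/(2L)$ in total variation. We call the result the *Gaussian model*.

The next lemma shows that an accurate optimizer must learn $\theta$ to avoid large logits.

**Lemma 2.** Fix an accurate optimizer with output $\hat w$. Its expected max logit is at least $1/5$ under every $P_\theta$. Suppose also that an observation $O$ satisfies
$$J:=\sum_{k=1}^dI(\theta_k;O)\le\frac d{10^5L}.$$
Suppose a randomized function of $O$, chosen without knowledge of $\theta$, reproduces the law of $\hat w$ within total variation $1/L$ for every $\theta$. Then the expected max logit is at least $R/20$ for some $\theta$.

**Proof.** The excess of the loss over the Bayes loss is
$$\Delta(w)=\tfrac12\operatorname{kl}(\sigma(1)\|\sigma(w_0))+\tfrac14\mathbb E_{\rm background}\log\cosh\tfrac{\langle w,\psi\rangle}2+\delta\,\mathbb E_{\rm rare}\log\cosh\tfrac{\langle w,\psi\rangle}2,$$
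where $\operatorname{kl}$ is the Bernoulli divergence. Since $\log\cosh t\le t^2/2$, we have $\Delta(w^*)\le1/L$. Accuracy gives $\mathbb E\Delta(\hat w)\le0.002$.

If $w_0\le1/2$, the first term of $\Delta$ exceeds $0.011$, because $\sigma'>0.19$ on $[1/2,1]$. If $\|w\|>20\sqrt L$, then $|\langle w,\xi\rangle|\ge8$ with probability at least $1/2$, and the second term exceeds $1/16$. By Markov's inequality, the event
$$E=\{\hat w_0\ge1/2,\ \|\hat w\|\le20\sqrt L\}$$
has probability at least $4/5$. A single test context is of signal type with probability $1/2$, which proves the bound $1/5$.

Pinsker's inequality in each coordinate gives $\mathbb E\|\mathbb E[\theta\mid O]\|^2\le2J/d$. Averaging over $\theta$ and using the simulation, we obtain
$$\mathbb E[\mathbf 1_E\langle\hat w,\theta\rangle]\le20\sqrt L\big(\sqrt{2J/d}+2/L\big)\le0.15.$$
Hence
$$\mathbb E|\langle\hat w,e_0-\theta\rangle|\ge\mathbb E[\mathbf 1_E\langle\hat w,e_0-\theta\rangle]\ge0.4-0.15=\tfrac14.$$
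The test set contains a rare context with probability at least $1-e^{-1/4}>1/5$. Since $\xi$ is centered, the first such context has expected logit range at least $R|\langle\hat w,e_0-\theta\rangle|$. ∎

Below, $O$ includes the optimizer's random seed. At a query $w$, put $u=w/\|w\|$ (or $u=e_0$ if $w=0$) and $\Pi=I-uu^\top$.

### C.2 Lower Bounds in Theorems 2 and 3

Take $\iota=1$ and work in the Gaussian model. At each step, let $O$ record $G$ and, for every context, its type, $y_i$, $\rho_i$ and $\langle u,\psi_i\rangle$. This suffices to simulate value feedback.

Let $K$ be the number of rare contexts in the batch, and set
$$\Gamma=\sum_{\rm rare}\lambda_i,\qquad V_r=\sum_{\rm rare}\lambda_i^2,\qquad V_b=\sum_{\rm background}\lambda_i^2\rho_i^2,\qquad V=V_r+V_b.$$
Only two parts of the observation depend on $\theta$.

- Each rare projection $\langle u,\psi_i\rangle$ is $\mathcal N(R\langle u,e_0-\theta\rangle,1/L)$.
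- Given the per-context records, $\langle u,G\rangle$ is known. After subtracting the known signal terms, $\Pi G$ is Gaussian with mean $\Gamma R\,\Pi(e_0-\theta)$ and covariance $(V/L)\Pi$.

Let $Q_\theta$ be the law of $O$, and let $\theta^k$ be $\theta$ with coordinate $k$ flipped. Independence of the coordinates and convexity of KL give
$$I(\theta_k;O)\le I(\theta_k;O\mid\theta_{-k})\le\mathbb E_\theta\operatorname{KL}(Q_\theta\|Q_{\theta^k}).$$
One step contributes at most $(2LR^2/d)\,\mathbb E[Ku_k^2+\Gamma^2/V]$ to this divergence, with $0/0=0$. By the chain rule,
$$J\le2LR^2\sum_{t=1}^T\mathbb E[K/d+\Gamma^2/V].\tag{4}$$

Let $K'$ count the background contexts with $\rho_i\ge1/2$ and $y_i\langle u,\psi_i\rangle\le0$. Each context is counted with probability $1/16$, and $V_b\ge K'/16$. For $K\ge1$, the inequalities $\Gamma^2\le KV_r$ and $V_r\le K$ give
$$\frac{\Gamma^2}V\le\frac{K^2}{K+V_b}\le\frac{16K^2}{1+K'}.$$
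Expand $K^2$ into indicators and use $\mathbb E(1+\operatorname{Bin}(j,q))^{-1}\le1/((j+1)q)$. This yields $\mathbb E[K^2/(1+K')]\le16(\delta+B\delta^2)$. Since $B\le M$, inequality (4) becomes
$$J\le\frac{CLR^2N}{M\min\{B,D^2\}}.$$
Lemma 2 therefore applies with
$$R=\frac cL\min\Big\{D,\ D\sqrt{M\min\{B,D^2\}/N}\Big\}.$$
Together with the bound $1/5$, this proves the first claim of Theorem 2.

For the second claim, put $a=D\sqrt{M/N}\ge1$. Then $\min\{D,a\sqrt B,aD\}=\min\{D,a\sqrt B\}$ and $Z_0\le2a$.

When $B=1$ and the queries are $w=0$, the observation reveals $(\psi,y)$. The same argument with $T=N$ thus covers every learner given $N$ raw contexts. This proves the lower bound in Theorem 3. ∎

### C.3 Lower Bound in Theorem 1

If $N\le D^2M$, the claim follows from $Z_{\rm grad}\ge Z_{\rm val}$. Otherwise $Z_0\le2$. In view of the bound $1/5$, it then suffices to prove $Z_{\rm grad}\ge R/20$ for
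$$R=cL^{-3}\min\{D,\sqrt B,DM/\sqrt N\}.\tag{5}$$
This is immediate if $B<L^2$, so assume $B\ge L^2$. Take $\iota=0$ and work in the Gaussian model.

**Step 1: every query leaves Gaussian noise in the gradient.** By symmetry, a background gradient has the law of
$$\frac{\rho'(au+\Pi\zeta)}{\sqrt L},\qquad\rho'=\rho\,\sigma\big(\rho a\|w\|/\sqrt L\big),$$
where $a\sim\mathcal N(0,1)$, $\zeta\sim\mathcal N(0,I)$ and $\rho$ are independent.

For $a\ge0$, the map $\rho\mapsto\rho'$ increases from $0$ to at least $1/2$, with derivative at most $2$. So for every $w$, the density of $(\rho',a)$ on $[\frac14,\frac12]\times[0,2]$ is at least $e^{-2}/(2\sqrt{2\pi})$.

Let $\nu$ be the product of the uniform law on $[\frac14,\frac12]$ and the law $\mathcal N(1,1/L)$ conditioned on $[0,2]$. Its density is at most $8\sqrt{L/(2\pi)}$. The law of $(\rho',a)$ is therefore a mixture containing $\nu$ with weight $1/(120\sqrt L)$. Call a context *smooth* if it is drawn from this component. Each context is smooth with probability $q=1/(480\sqrt L)$.

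Remove the conditioning in $\nu$, at a total variation cost of at most $2e^{-L/2}$ per context. Given $\rho'$, a smooth gradient is now Gaussian with covariance
$$\frac{\rho'^2}L\Big(\frac{uu^\top}L+\Pi\Big)\succeq\frac I{16L^2}.$$
The batch contains at least $qB/2$ smooth contexts, except with probability $e^{-qB/8}\le e^{-L}$. In that case we can split off from their sum an independent $\mathcal N(0,s^2I)$ vector, where
$$s^2=\frac{qB}{32L^2}=\frac B{15360\,L^{5/2}}.$$
In the exceptional case, add such a vector to the gradient.

**Step 2: a modified oracle.** Define $K$ and $\Gamma$ as in C.2, but set $\Gamma=0$ if $K>L$. That event has probability at most $(B\delta)^L\le4^{-L}$. The modified oracle returns
$$U+\Gamma v+s\zeta',\qquad v=R(e_0-\theta).$$
Here $\zeta'$ is an independent standard Gaussian vector, and $U$ collects the remaining signal and background terms.

Let $K_0$ count the contexts that are rare or null. The law of $(U,K_0)$ depends on the query but not on $\theta$. Given $(U,K_0)$, we have $K\sim\operatorname{Bin}(K_0,1/M)$. Hence $|\Gamma|\le L$ and $\mathbb E[|\Gamma|\mid U,K_0]\le B/M$.

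Let $O$ record $(U,K_0,\Gamma v+s\zeta')$ at each step. This reproduces the true run within total variation
$$\frac1{2L}+2Ne^{-L/2}+T(e^{-L}+4^{-L})\le\frac1L.$$

**Step 3: information.** Compare with the experiment in which $\Gamma$ is always $0$, whose law does not depend on $\theta$. By (5), $L^2\|v\|^2/s^2\le1$. Condition on the history and $(U,K_0)$, and let $\Gamma'$ be an independent copy of $\Gamma$. The divergence in one step is at most
$$\chi^2=\mathbb E\exp\big(\Gamma\Gamma'\|v\|^2/s^2\big)-1\le\frac{2\|v\|^2}{s^2}(\mathbb E|\Gamma|)^2\le\frac{4R^2B^2}{s^2M^2}.$$
We used $e^t-1\le2|t|$ for $|t|\le1$.

Mutual information is at most the mean divergence from any fixed reference law. The chain rule and independence of the coordinates now give
$$J\le I(\theta;O)\le\frac{CL^{5/2}NR^2}{M^2}\le\frac d{10^5L},$$
provided the constant in (5) is small enough. Lemma 2 completes the proof. ∎

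## Appendix D. Proof of Theorem 4

**Two attention patterns.** For $q\in\{1,2/n\}$, a context of *shape* $q$ and *scale* $a$ along $e_i$ has $qn/2$ keys equal to $ae_i$, the same number equal to $-ae_i$, and all other keys zero. Its target is uniform. Fix $x=e_1$ and put $w=W^\top e_1\in\mathbb R^2$. The logit range is $2a|w_i|$, and the mean loss is $\log n+\kappa_q(aw_i)$, where
$$\kappa_q(t)=\log(1-q+q\cosh t).$$
On $(0,\infty)$, the function
$$\varphi_q(t)=\kappa_q''(t)=\frac{q\,((1-q)\cosh t+q)}{(1-q+q\cosh t)^2}$$
is a probability density with exponential tails. Let $X_q$ have this density, independently for the two shapes. Since $\kappa_q$ is even and $\kappa_q(0)=0$, we have $\kappa_q(s)=\mathbb E(|s|-X_q)_+$.

**An exact cancellation.** Put $\alpha=p-2$. Let $\nu$ be the signed measure $\alpha y^\alpha\,dy$ on $(0,1)$ minus a unit mass at $1$. Integrating the density of $yX_q$ against $\nu(dy)$ gives
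$$h_q(t)=\alpha t^\alpha\int_t^\infty\frac{\varphi_q(u)-\varphi_q(t)}{u^{\alpha+1}}\,du.$$
By Fubini's theorem, for every real $s$,
$$\int_0^\infty t\,\kappa_1(s/t)\,h_{2/n}(t)\,dt=\int\mathbb E(|s|-yX_1X_{2/n})_+\,\nu(dy)=\int_0^\infty t\,\kappa_{2/n}(s/t)\,h_1(t)\,dt.\tag{6}$$

**Signs near zero.** Since $\varphi_q(t)=q+O(t^2)$,
$$\lim_{t\downarrow0}t^{-\alpha}h_q(t)=I_q:=\alpha\int_0^\infty\frac{\varphi_q(u)-q}{u^{\alpha+1}}\,du.$$
The density $\varphi_1=\operatorname{sech}^2$ is strictly decreasing. Thus $h_1<0$ everywhere and $I_1<0$.

For $q=2/n$, we have $\varphi_q(u)\ge q\operatorname{sech}^2u\ge q(1-u^2)$. Also $\kappa_q'(u)=2\sinh u/(n-2+2\cosh u)$. The hypothesis implies $n\ge10$, so $\kappa_q'(1)\le1/4$ and $\kappa_q'(\log3n)\ge3/4$. Splitting the integral at $1$ gives
$$I_{2/n}\ge\alpha\int_1^{\log3n}\frac{\varphi_q(u)}{u^2}\,du-2q\ge\frac\alpha{2\log^2(3n)}-\frac4n>0.$$
Hence $h_{2/n}>0$ on some interval $(0,t_0)$.

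**The two distributions.** Define a signed measure $\mu$ on shapes and scales $a=t_0/(2t)$. It has weight $t\,h_{2/n}(t)\,dt$ on shape $1$ and weight $-t\,h_1(t)\,dt$ on shape $2/n$. It is finite because $\mathbb EX_q<\infty$. Its positive and negative parts have the following properties.

- By (6), $\int\kappa_q(as)\,d\mu_+=\int\kappa_q(as)\,d\mu_-$ for every $s$.
- The measure $\mu_-$ is supported on scales $a\le1/2$.
- For $u\ge1$, the mass $\mu_+(a\ge u)$ lies between two positive multiples of $u^{-p}$, since the weights are of order $t^{1+\alpha}$ near zero. In particular, its second moment is finite.

Multiply $\mu_\pm$ by a small $\eta>0$, and add mass at scale zero to obtain probability measures $Q_\pm$. Under $P_1$, draw

- with probability $1/2$, a signal context with half of its keys at each of $\pm(e_1+e_2)/2$, and its target in the positive half with probability $\sigma(1)$;
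- with probability $1/4$, a context from $Q_+$ along $e_1$;
- with probability $1/4$, a context from $Q_-$ along $e_2$.

Define $P_2$ by exchanging $Q_+$ and $Q_-$. For both distributions, the loss is the same constant plus
$$\Delta(w)=\tfrac12\operatorname{kl}(\sigma(1)\|\sigma(w_1+w_2))+\frac\eta4\sum_{i=1}^2\int\kappa_q(aw_i)\,d\mu_-\ \ge0.$$
This proves part 1.

Under $P_1$, the head $W=e_1e_2^\top$ has $r\le1$ almost surely. It has $\Delta\le\varepsilon$ when $\eta$ is small. The same holds for $W=e_1e_1^\top$ under $P_2$. This proves part 2.

If $f(W)\le\inf f+1/100$, then $\Delta(w)\le0.011$. As in Lemma 2, this forces $w_1+w_2\ge1/2$, so $w_i\ge1/4$ for some $i$. Under $P_i$, a context lies along $e_i$ with scale at least $M^{1/p}$ with probability at least $c'/M$, where $c'>0$ depends only on $p$ and $n$. Therefore
$$\operatorname{MAL}_M(W)\ge\tfrac12(1-e^{-c'})M^{1/p},$$
which proves part 3.

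**The converse.** The function $f$ determines
$$\mathcal V(W)=\frac{d^2}{ds^2}f(sW)\Big|_{s=0}=\mathbb E\,\frac1n\sum_j(z_j-\bar z)^2.$$
The moment bound justifies differentiating under the expectation. Every head with $r\le1$ almost surely has $\mathcal V\le1/4$. Choose $W$ to minimize $f$ within $\varepsilon$ on $\{\mathcal V\le1/4\}$; it then satisfies the loss requirement. Finally, $r^2\le2\sum_j(z_j-\bar z)^2$, so
$$\operatorname{MAL}_M(W)\le\sqrt{M\,\mathbb Er^2}\le\sqrt{nM/2}.\qquad∎$$
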